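\documentclass{llncs}
\usepackage{amsfonts,amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tow}{\mathrm{tow}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\begin{document}

\title{Prior-free Revenue from Approximate Equilibria:
Log-Log and Log-Star Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A seller offers one item to bidders whose values are fixed numbers in
$[1,\alpha]$, and knows only $\alpha$. Mirrokni, Muthukrishnan and Nadav
asked whether an auction can earn a constant fraction of the highest value
in equilibrium. We study how close to equilibrium the bidders must be for
this to be possible. Each bidder may have regret $\delta$ times her value.
The seller may use any sealed-bid mechanism (finite, or compact and
continuous) that never pays the bidders and lets them stay out.

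Fix any fraction strictly between zero and one. With two bidders, the
largest $\delta$ at which this fraction can be guaranteed is
$\Theta(1/\log\log\alpha)$ for coarse correlated equilibria, lies between
$\Omega((\log^*\alpha)^{-4})$ and $O(1/\log^*\alpha)$ for correlated
equilibria, and is a constant for mixed Nash equilibria. With any fixed
number of bidders above two, it is a constant in all three cases. Our
mechanisms leave the item unsold with small probability. If one of two
bidders must always receive it, then for fixed small $\delta$ the best
fraction in correlated or coarse correlated equilibria is
$\alpha^{-\Theta(\delta)}$, and a quasi-proportional mechanism attains
this bound.
\end{abstract}

\section{Introduction}

Suppose that two advertisers compete for the same ad slot many times a
day. One of them values it at $1$ and the other at some much larger
amount. Each leaves the bidding to a learning algorithm. The algorithms
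are good but not perfect: in hindsight, an advertiser might have gained
another one percent of her value per auction. The seller has to fix the
auction in advance, with only a crude upper bound $\alpha$ on the values.
Can he be sure to collect, say, half of the higher value? We will see that
the answer depends on the kind of regret that the algorithms control, and
on whether a third advertiser is present.

The version of this question for exact equilibria is due to Mirrokni,
Muthukrishnan and Nadav~\cite{MMN}. Their {\em quasi-proportional}
mechanisms award the item with probability proportional to a concave
function of the bid. They showed that no-regret dynamics approach the
unique equilibrium, and that its revenue can far exceed the second value.
Their mechanisms lose at least a factor $\log\alpha$ against the highest
value. They left as a main open problem the design of a mechanism that
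loses only a constant factor and is nearly efficient.

\paragraph{Prior-free Revenue and Equilibrium Behavior.}
A roughly logarithmic loss is necessary for truthful auctions~\cite{LTY}.
Nguyen and Vojnovi\'c~\cite{NV} give such a bound for a class of
non-truthful auctions that always allocate, and Wen, Bax and Li~\cite{WBL}
optimize within the quasi-proportional family. Outside these classes,
implementation theory uses what the bidders know about each
other~\cite{Maskin,AM}, and can extract almost the whole surplus from
perfectly informed and perfectly rational bidders~\cite{CHM}. Banerjee,
Chen and Sun~\cite{BCS} treat implementation in exact correlated
equilibrium over a finite set of states. These works do not determine how
much error can be tolerated as the range of values grows.

Revenue from learning bidders has been analyzed for particular formats,
such as the first price auction, where the benchmark is the second
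value~\cite{FLN,IS}. Full welfare can be extracted from ``mean-based''
learners by a seller who knows the prior and changes the auction over
time~\cite{BMSW,CWWZ}. For a fixed auction and arbitrary learners, two
questions remain.

\medskip
{\noindent\bf 1.} How small must the bidders' regret be before {\em some}
prior-free mechanism earns a constant fraction of the highest value?

\medskip
{\noindent\bf 2.} When the regret is a small constant, can any mechanism
that always allocates do much better than the quasi-proportional ones?

\medskip
{\noindent\bf Our Contribution.}
We consider sealed-bid mechanisms that never pay the bidders and allow
them to stay out. Bid sets are finite, or compact with continuous
outcomes. Bids need not be numbers, and fines may be arbitrarily large. In
a {\em $\delta$-equilibrium}, no bidder can gain more than $\delta$ times
her value. The {\em tolerance} for a fraction $c$ is the supremum of those
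$\delta\le1$ for which some mechanism earns at least $c\max_i v_i$ in
every $\delta$-equilibrium, for all values in $[1,\alpha]$.

\begin{theorem}\label{thm:main}
Fix $c\in(0,1)$ and the number $n$ of bidders. As $\alpha\to\infty$, the
tolerance for the fraction $c$ is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
Equilibrium notion & $n=2$ & $\ n\ge3\ $\\ \hline
coarse correlated (external regret)\ \ & $\Theta(1/\log\log\alpha)$
 & $\Theta(1)$\\
correlated (swap regret) & $\ \Omega((\log^*\alpha)^{-4})$ and
 $O(1/\log^*\alpha)\ $ & $\Theta(1)$\\
mixed Nash & $\Theta(1)$ & $\Theta(1)$
\end{tabular}
\end{center}
\end{theorem}

{\noindent\bf 1.} We prove limits on revenue that hold for every
two-bidder mechanism in the model (Theorem~\ref{thm:limits}). For each
fixed $\delta>0$, some $\delta$-correlated equilibrium loses a factor
polynomial in $\alpha$. The proof turns a revenue guarantee into a system
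of inequalities on an ordered set. Averaging over scales then gives the
$\log\log$ bound, and Ramsey's theorem gives the $\log^*$ bound.

{\noindent\bf 2.} We design finite mechanisms for all entries of the
table. Their revenue and efficiency are at least $c\max_i v_i$, with $c$
as close to $1$ as desired. This answers the question of~\cite{MMN} even
for approximate Nash equilibria with an error independent of $\alpha$,
provided that the seller knows the bound $\alpha$ and may keep the item
with small probability.

{\bf 2.1.} For correlated equilibria, the bidders submit short lists of
numbers, which are scored with the help of the stepping-up construction
from hypergraph Ramsey theory.

{\bf 2.2.} For Nash equilibria, we use the failure of Brouwer's theorem in
Hilbert space to remove all dependence of the tolerance on $\alpha$.

{\noindent\bf 3.} We answer the second question for two bidders and
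correlated or coarse correlated equilibria. For fixed $\delta\le1/24$ and
large $\alpha$, the best fraction that a mechanism which always allocates
can guarantee is $\alpha^{-\Theta(\delta)}$. An all-pay quasi-proportional
mechanism is optimal up to the constant in the exponent
(Theorems~\ref{thm:qp} and~\ref{thm:limits}).

\section{Preliminaries}\label{sec:prelim}

There are $n\ge2$ bidders with values $v_i\in[1,\alpha]$. A {\em
mechanism} gives bidder $i$ a compact metric space $B_i$ of bids, for
example a finite set. At a bid vector $b$, she wins with probability
$x_i(b)$ and makes an expected payment $p_i(b)\ge0$. These functions are
continuous, and $\sum_i x_i(b)\le1$. Each $B_i$ contains a bid $\bot$ with
$p_i(\bot,b_{-i})=0$ for all $b_{-i}$. The mechanism {\em always
allocates} if $\sum_i x_i(b)=1$ for all $b$. We measure the utility of a
bidder in units of her own value:
$$u_i(b)=x_i(b)-p_i(b)/v_i .$$

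A {\em deviation} of bidder $i$ is a measurable map $\phi:B_i\to B_i$, and
its {\em gain} at $b$ is $u_i(\phi(b_i),b_{-i})-u_i(b)$. Her {\em regret}
under a distribution $\pi$ of bid vectors is the supremum of the expected
gains of the allowed deviations. We call $\pi$ a $\delta$-equilibrium if
all regrets are at most $\delta$. We use three notions.

\begin{enumerate}
\item {\bf Coarse correlated.} Only constant deviations are allowed. Here
a regret can be negative.
\item {\bf Correlated.} All deviations are allowed.
\item {\bf Nash.} The distribution $\pi$ is a product. In this case no
deviation gains more than the best constant one, and regrets are
nonnegative.
\end{enumerate}

Each class contains the next, and all are nonempty. If the auction is
repeated and every bidder has average external (or swap) regret at most
$\delta$, then the empirical distribution of play is a $\delta$-coarse
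correlated (or $\delta$-correlated) equilibrium. A mechanism {\em
guarantees the fraction $c$} in a class of equilibria if
$\E_\pi\sum_i p_i\ge c\max_i v_i$ for all values in $[1,\alpha]$ and all
$\pi$ in the class. The {\em efficiency} of $\pi$ is
$\E_\pi\sum_i v_ix_i$. Throughout, $c,\delta\in(0,1]$.

We write $[m]=\{1,\ldots,m\}$, $\tow(0)=1$ and $\tow(h+1)=2^{\tow(h)}$.
The least $h$ with $\tow(h)\ge\alpha$ is $\log^*\alpha$.

\section{Mechanisms that always allocate: A warm-up example}
\label{sec:warm}

We first see what regret does to a quasi-proportional mechanism. Let
$\alpha\ge21$, $\delta\le1/24$ and $\gamma=1/\ln\alpha\le1/3$. Two bidders
choose bids in $\{0\}\cup[\gamma/6,\alpha]$ and pay them. Bidder $i$ wins
with probability $b_i^\gamma/(b_1^\gamma+b_2^\gamma)$, or $1/2$ if both
bids are zero.

Say $v_1\ge v_2$. Put $S(z)=1/(1+e^{-z})$,
$z_0=\gamma\ln(v_1/v_2)\in[0,1]$ and $\theta=\gamma S'(z_0)$. Since
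$1/6\le S'\le1/4$ on $[-1,1]$, we have $\gamma/6\le\theta\le\gamma/4$.
Each utility is concave in the bidder's own bid, and the first-order
conditions show that $b_i^*=\theta v_i$ is a Nash equilibrium, as
in~\cite{MMN}. So the losses
$$L_1(b_1)=u_1(b^*)-u_1(b_1,b_2^*),\qquad
  L_2(b_2)=u_2(b^*)-u_2(b_1^*,b_2)$$
are nonnegative convex functions on $[0,\infty)$.

We now use the identity $u_1+u_2=1-b_1/v_1-b_2/v_2$, which underlies the
social concavity of this game~\cite{EMN,MMN}. It shows that the gains of
the deviations to $b_1^*$ and $b_2^*$ add up to $L_1(b_1)+L_2(b_2)$. In a
$\delta$-coarse correlated equilibrium, the mean bid $\bar b=\E b_1$
therefore satisfies $L_1(\bar b)\le2\delta$. Let $z=12\delta+6\theta\le1$.
If $\bar b<b_1^*e^{-z/\gamma}$, then
$$L_1(\bar b)>S(z_0)-S(z_0-z)-\theta\ge z/6-\theta=2\delta ,$$
which is impossible. Hence
$\bar b\ge(\gamma/6)e^{-3/2}\alpha^{-12\delta}v_1$, and we have proved the
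following.

\begin{theorem}\label{thm:qp}
Let $\alpha\ge21$ and $\delta\le1/24$. For two bidders, the all-pay
quasi-proportional mechanism above guarantees the fraction
$\alpha^{-12\delta}/(27\ln\alpha)$ in $\delta$-coarse correlated
equilibria.
\end{theorem}

The polynomial loss has a simple cause. One unit of winning probability is
spread over $\log\alpha$ scales of bids, so a bidder who gives up $\delta$
can go down by about $\delta\log\alpha$ scales. To do better, a mechanism
has to get the other bidder to point to the right scale.

\section{Limits on Revenue: Two Bidders}\label{sec:limits}

In this section, we bound the revenue of all mechanisms with two bidders.

\begin{theorem}\label{thm:limits}
There is an absolute constant $C$ with the following property. Suppose
that a two-bidder mechanism guarantees the fraction $c$ in
$\delta$-equilibria.
\begin{enumerate}
\item[(i)] For coarse correlated equilibria,
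$c\le C\delta^{-4}\alpha^{-2^{-C/\delta}}$.
\item[(ii)] For correlated equilibria,
$c\le C\delta^{-4}\alpha^{-1/\tow(\lceil C/\delta\rceil)}$.
\item[(iii)] For either notion, if the mechanism always allocates, then
$c\le C\delta^{-2}\alpha^{-\delta/C}$.
\end{enumerate}
\end{theorem}

We may assume that the bid sets are finite. Indeed, restrict them to
sufficiently fine finite nets that contain $\bot$. By uniform continuity,
every $\delta/2$-equilibrium of the restriction is a $\delta$-equilibrium
of the mechanism, and halving $\delta$ only changes $C$.

We write $s,t$ for the bids of the two bidders, and $x=x_1$, $p=p_1$,
$q=p_2$. These functions extend bilinearly to mixed bids. A randomized
deviation acts linearly on mixed bids. The first step is duality, as in
the existence proof of Hart and Schmeidler~\cite{HS}.

\begin{lemma}\label{lem:dual}
Suppose that the mechanism guarantees the fraction $c$ in
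$\delta$-correlated or $\delta$-coarse correlated equilibria. For all
values $v_1\ge v_2$, there are $\lambda,\mu\ge0$ with $\lambda+\mu\le1$
and randomized deviations $\phi,\psi$ such that, for all mixed bids $s,t$,
\begin{multline}\label{eq:dual}
\lambda[u_1(\phi s,t)-u_1(s,t)]+\mu[u_2(s,\psi t)-u_2(s,t)]\\
+\frac{\delta}{cv_1}\,(p+q)(s,t)\ \ge\ \delta .
\end{multline}
In the coarse case, $\phi s$ and $\psi t$ do not depend on $s$ and $t$.
\end{lemma}
\begin{proof}
Consider the gain functions of all allowed deviations, together with the
function $\delta(p+q)/(cv_1)$. Under any distribution, one of them has
expectation at least $\delta$. By the minimax theorem, some convex
combination of them is at least $\delta$ at every pair of bids. Group its
terms by bidder. The last function is nonnegative, so we may raise its
coefficient to $1$. The inequality passes to mixed bids by linearity. \qed
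\end{proof}

\subsection{From a mechanism to a ladder}

Fix $N=\lfloor16/\delta\rfloor+1$. For sets of integers, possibly empty,
$I<J$ means that every element of $I$ is smaller than every element of
$J$. We write $I+k$ for $I\cup\{k\}$.

\begin{definition}
A {\em ladder of length $m$} is a pair of real functions $X(I,J)$ and
$Y(I,J)$, defined for subsets $I<J$ of $[m]$ with $|J|\le N$, such that
$0\le X(I,J)\le1$, $-|J|\le Y(I,J)\le1$, and
\begin{equation}\label{eq:ladder}
X(I+k,J)-X(I,J)+Y(I,J+k)-Y(I,J)\ge\delta/4
\end{equation}
whenever $k\in[m]$, $I<\{k\}<J$ and $|J|<N$. It is {\em memoryless} if,
for nonempty $I$ and $J$, both functions depend only on $\max I$ and
$\min J$.
\end{definition}

The main work in the next lemma is to control the payments, on which the
model puts no upper bound.

\begin{lemma}\label{lem:ladder}
Let $H=1+4N/\delta$, $K=12H/(c\delta^2)$ and
$W=\lceil4/\delta+m(8H/\delta+1)^2\rceil$, and suppose that
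$\alpha\ge K^W$. If a mechanism guarantees the fraction $c$ in
$\delta$-correlated equilibria, then there is a ladder of length $m$. If
it does so in $\delta$-coarse correlated equilibria, then there is a
memoryless one.
\end{lemma}
\begin{proof}
For $k\in[W]$, let {\em state $k$} be the value vector $(K^k,1)$, and take
$\lambda_k,\mu_k,\phi_k,\psi_k$ from Lemma~\ref{lem:dual}. The second
bidder has the same utility $U=x_2-q$ in all states. It satisfies $U\le1$
and $U(s,\bot)\ge0$. Call $(s,t)$ {\em cheap at $k$} if
$(p+q)(s,t)\le c\delta K^k/4$. For such a pair, (\ref{eq:dual}) gives
\begin{equation}\label{eq:cheap}
\lambda_k[x(\phi_ks,t)-x(s,t)]+\mu_k[U(s,\psi_kt)-U(s,t)]
\ge\frac\delta2+\lambda_k\frac{p(\phi_ks,t)}{K^k}.
\end{equation}

{\em Step 1: $\lambda_k\ge\delta/2$ for every $k$.} Let $t$ be a best
response to $s=\bot$. Then $U(\bot,t)\ge0$, so $q(\bot,t)\le1$ and the
pair is cheap. The second bracket in (\ref{eq:cheap}) is at most $0$, and
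the first is at most $1$.

{\em Step 2: $\mu_k<\delta/4$ for at most $4/\delta$ states.} List these
states as $k_1<k_2<\cdots$, and put $s_0=\bot$ and
$s_r=\phi_{k_r}s_{r-1}$. If $(s_{r-1},\bot)$ is cheap at $k_r$, then
(\ref{eq:cheap}) gives
$$\lambda_{k_r}[x(s_r,\bot)-x(s_{r-1},\bot)]
\ge\delta/4+\lambda_{k_r}p(s_r,\bot)/K^{k_r}.$$
Thus $p(s_r,\bot)\le K^{k_r}$, and $(s_r,\bot)$ is cheap at $k_{r+1}$. By
induction the display holds for every $r$. Each step raises the
probability $x$ by at least $\delta/4$, which proves the claim. We discard
these states.

{\em Step 3: nested deviations stay cheap.} Let $I<J$ be sets of remaining
states with $|J|\le N$. Obtain $s_I$ from $\bot$ by applying the $\phi_i$,
$i\in I$, in increasing order. Obtain $t_J$ from $\bot$ by applying the
$\psi_j$, $j\in J$, in decreasing order. With $\max\emptyset=0$, we claim
that
\begin{equation}\label{eq:pay}
U(s_I,t_J)\ge-4|J|/\delta,\qquad p(s_I,t_J)\le(2H/\delta)K^{\max I}.
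\end{equation}
These bounds imply $1-H\le U\le1$ and $q\le H$ at $(s_I,t_J)$. By the
choice of $K$, they also imply that this pair is cheap at every
$k>\max I$.

We use induction on $|I|+|J|$. The first bound is clear if $J$ is empty.
Otherwise, apply (\ref{eq:cheap}) at $k=\min J$ to the cheap pair
$(s_I,t_{J\setminus\{k\}})$. It shows that $\psi_k$ lowers $U$ by at most
$1/\mu_k\le4/\delta$. The second bound is clear if $I$ is empty.
Otherwise, apply (\ref{eq:cheap}) at $k=\max I$ to the cheap pair
$(s_{I\setminus\{k\}},t_J)$. The left side is at most
$\lambda_k+\mu_kH\le H$, and Step 1 gives the bound.

{\em Step 4: common weights.} Round $\lambda_k$ and $\mu_k$ down to
multiples of $\delta/(8H)$. By the choice of $W$, some $m$ remaining
states have the same rounded pair $(\lambda,\mu)$. Identify them in order
with $[m]$, and set
$$X(I,J)=\lambda x(s_I,t_J),\qquad Y(I,J)=\mu U(s_I,t_J).$$
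For $I<\{k\}<J$ we have $\phi_ks_I=s_{I+k}$ and $\psi_kt_J=t_{J+k}$. If
$|J|<N$, rounding changes the left side of (\ref{eq:cheap}) by at most
$(1+H)\delta/(8H)\le\delta/4$. This proves (\ref{eq:ladder}). Clearly
$0\le X\le1$, $Y\le1$ and $Y(I,\emptyset)\ge0$. By (\ref{eq:ladder}),
$Y(I,J+k)\ge Y(I,J)-1$, and so $Y(I,J)\ge-|J|$. In the coarse case, $s_I$
and $t_J$ depend only on the last deviation applied, so the ladder is
memoryless. \qed
\end{proof}

\subsection{The length of a ladder}

\begin{lemma}\label{lem:loglog}
There is no memoryless ladder of length $2^{N+1}$.
\end{lemma}
\begin{proof}
Use singletons $I=\{i\}$ and $J=\{j\}$. Then $X(i,j)\in[0,1]$,
$Y(i,j)\in[-1,1]$, and for $i<k<j$,
$$X(k,j)+Y(i,k)\ge X(i,j)+Y(i,j)+\delta/4 .$$
For $1\le h\le2^N$, let $\Phi(h)\in[-1,2]$ be the average of
$X(i,i+h)+Y(i,i+h)$ over $i\in[2^N]$. For $h\le2^{N-1}$, average the
inequality over the triples $(i,i+h,i+2h)$ with $i\in[2^N]$. The average
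of $X(i+h,i+2h)$ exceeds that of $X(i,i+h)$ by at most $h/2^N$. Hence
$$\Phi(h)-\Phi(2h)\ge\delta/4-h/2^N .$$
Summing over $h=1,2,4,\ldots,2^{N-1}$ gives $3\ge N\delta/4-1$. This
contradicts $N>16/\delta$. \qed
\end{proof}

For general ladders we use the bound of Erd\H{o}s and Rado~\cite{ER}: if
the $r$-subsets of a set of size $\tow(C_0(r+\log^*(\chi M)))$ are colored
with $\chi$ colors, then some $M$-subset has all its $r$-subsets of one
color. Here $C_0$ is an absolute integer constant. Ramsey's theorem leads
to a $\log^*$ bound in a similar spirit in private learning~\cite{ALMM}.

\begin{lemma}\label{lem:logstar}
For an absolute integer constant $C_1$, there is no ladder of length
$\tow(C_1N)$.
\end{lemma}
\begin{proof}
Color each $2N$-subset $\{e_1<\cdots<e_{2N}\}$ by the values of $X$ and
$Y$ at all pairs
$$(\{e_1,\ldots,e_a\},\{e_{a+1},\ldots,e_{a+b}\}),\qquad 0\le a,b\le N,$$
rounded down to multiples of $\delta/16$. There are $N^{O(N^2)}$ colors.
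If $C_1$ is large enough, there is a homogeneous set of size $4N$.

Let $I<J$ be subsets of its first $2N$ elements, each of size at most $N$.
We can pad $I\cup J$ to size $2N$ with elements from its second half. So
the rounded values at $(I,J)$ depend only on $a=|I|$ and $b=|J|$. Call
them $\bar X(a,b)$ and $\bar Y(a,b)$. By (\ref{eq:ladder}), for
$0\le a,b<N$,
$$\bar X(a+1,b)-\bar X(a,b)+\bar Y(a,b+1)-\bar Y(a,b)\ge\delta/8 .$$
Add these $N^2$ inequalities. The left side telescopes to at most $2N$,
because $0\le\bar X\le1$, $\bar Y\le1$ and $\bar Y(a,0)\ge0$. Thus
$N\le16/\delta$, a contradiction. \qed
\end{proof}

Take $m=2^{N+1}$ in the coarse case and $m=\tow(C_1N)$ in the correlated
case. Lemma~\ref{lem:ladder} then forces $\alpha<K^W$, that is,
$c<12H\delta^{-2}\alpha^{-1/W}$. Since $H=O(\delta^{-2})$ and
$W=O(m\delta^{-6})$, parts (i) and (ii) of Theorem~\ref{thm:limits}
follow. Part (iii) is proved in Appendix~\ref{app:always}.

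\section{Revenue of Appraisal Mechanisms}\label{sec:mech}

We now construct the mechanisms. The difficulty is to locate each value
roughly. We isolate this task in a small game, show how to build an
auction from such a game, and then give a game for each case of
Theorem~\ref{thm:main}.

\subsection{From an appraisal game to an auction}

An {\em appraisal game} has a {\em margin} $\eta\in(0,1]$, an {\em error}
$\xi\in(0,1)$ and an integer {\em radius} $\Lambda\ge1$. In this section,
$$\zeta=\eta\xi/2,\qquad K=4/\zeta,\qquad W=\lceil\log_2\alpha\rceil .$$
The players are a {\em subject} with value $v\in[1,\alpha]$ and one or two
{\em appraisers}, all with finitely many actions. We put
$k=\lfloor\log_Kv\rfloor\in\{0,\ldots,W\}$.

Each action of the subject has an integer {\em level} $\ell\ge0$, and some
action has level $0$. She pays a fee $d_\ell$, where $d_0=0$ and
$d_\ell=\zeta K^\ell$ otherwise. Each action of the first appraiser has an
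integer {\em estimate} $j$. Every player gets a {\em score} in $[0,1]$
that depends on the actions alone. The payoff of an appraiser is her
score, and the payoff of the subject is her score minus $d_\ell/v$. Note
that
\begin{equation}\label{eq:fee}
d_\ell/v\le\zeta\ \mbox{ for }\ell\le k,\qquad
d_\ell/v\ge4\ \mbox{ for }\ell\ge k+2 .
\end{equation}

\begin{definition}
The game is {\em accurate} for an equilibrium notion if, for every
$v\in[1,\alpha]$ and every distribution of actions (every product
distribution, for Nash), the regrets of the players add up to at least
$\eta(\Pr[|j-k|>\Lambda]-\xi)$.
\end{definition}

Once a value is known roughly, we elicit it with a random price and have a
rival predict the report. This use of rare side lotteries follows Abreu
and Matsushima~\cite{AM}.

\begin{lemma}\label{lem:auction}
Fix $n\ge2$, $\epsilon\in(0,1/6)$ and $\Lambda$. Suppose that an appraisal
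game with at most $n$ players, error $\xi=\epsilon/(4n)$, radius $\Lambda$
and margin $\eta$ is accurate for some notion. Then there are a finite
mechanism and $\delta=\Omega(\eta)$ such that every $\delta$-equilibrium
of that notion has revenue and efficiency at least
$(1-6\epsilon)\max_iv_i$. The hidden constant depends only on $n$,
$\epsilon$ and $\Lambda$.
\end{lemma}
\begin{proof}
Let $g=1+\epsilon$, $T=\lfloor\log_g\alpha\rfloor$ and
$t_i=\lfloor\log_gv_i\rfloor$. Put
$$Q=\lceil(2\Lambda+1)\log_gK\rceil+5,\quad
\theta=\min\Bigl\{\eta,\frac{\epsilon}{2Q}\Bigr\},\quad
\beta=\frac{\epsilon}{5n},\quad \delta=\beta\theta\xi .$$
Since $K=8/(\eta\xi)$, we have $Q=O(\log(2/\eta))$ and
$\delta=\Omega(\eta)$.

Number the bidders cyclically. There are $n$ copies of the game. In copy
$i$, the subject is bidder $i$, the first appraiser is bidder $i+1$, and
the second appraiser, if any, is bidder $i+2$. Let $j_i$ be the estimate
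in copy $i$. The bid of bidder $i$ consists of an action in each copy in
which she plays, a {\em report} $r_i\in\{-\infty,0,\ldots,T\}$, and a {\em
guess} $h_{i-1}\in\{0,\ldots,T\}$ of $r_{i-1}$. The mechanism carries out
exactly one of the following stages. The first three occur once for each
$i$.

\begin{enumerate}
\item With probability $3\beta\theta/\eta$, each player of copy $i$ wins
with probability one third of her score, and the subject pays one third of
her fee.
\item With probability $\beta$, draw $t$ uniformly from the $Q$
consecutive integers that start at
$\lfloor(j_i-\Lambda)\log_gK\rfloor-1$. Bidder $i$ buys the item at price
$g^t$ if $r_i\ge t$.
\item With probability $\beta\theta/2$, bidder $i+1$ gets the item for
free if $|h_i-r_i|\le1$.
\item With the remaining probability, which is at least $1-\epsilon$, take
the bidder $i$ with the highest report, breaking ties by index. She wins
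if $r_i\ge h_i-1$. She then pays $g^t$, where $t$ is the least report with
which she would have won.
\end{enumerate}
A bidder who reports $-\infty$ and plays level $0$ pays nothing, so the
bid $\bot$ exists.

Fix a $\delta$-equilibrium and define the events
\begin{gather*}
A_i=\{|j_i-\lfloor\log_Kv_i\rfloor|>\Lambda\},\\
R_i=\{|r_i-t_i|\ge2\},\qquad G_i=\{|h_i-r_i|\ge2\}.
\end{gather*}
Let bidder $i$ deviate by reporting $t_i$, guessing $t_{i-1}$, and using
her best allowed deviation in each copy of the game. We add up the
expected gains of these $n$ unilateral deviations, stage by stage.

By accuracy, stage 1 for copy $i$ contributes at least
$\beta\theta(\Pr[A_i]-\xi)$. In stages 2 and 4, a bidder who can win faces
a price that is a power of $g$ and does not depend on her own bid. So the
report $t_i$ never loses there. On $R_i\setminus A_i$, stage 2 draws each
of $t_i-1$ and $t_i+2$ with probability $1/Q$. The report $r_i$ either
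rejects the price $g^{t_i-1}\le v_i/g$ or accepts the price
$g^{t_i+2}>gv_i$, and either mistake costs at least $\epsilon/2$. Thus
stage 2 contributes at least $\beta\theta\Pr[R_i\setminus A_i]$. Stage 3
contributes exactly $\beta\theta(\Pr[G_i]-\Pr[R_i])/2$. Altogether,
$$n\delta\ \ge\ \beta\theta\sum_i
\Bigl(\tfrac12\Pr[R_i]+\tfrac12\Pr[G_i]-\xi\Bigr).$$
Hence, with probability at least $1-4n\xi=1-\epsilon$, none of the events
$R_i$ and $G_i$ occurs.

In that case the bidder $i$ chosen in stage 4 wins, and
$r_i\ge\max_lt_l-1$. Her value is at least $g^{r_i-1}$ and her payment is
at least $g^{h_i-1}\ge g^{r_i-2}$. Both are at least $g^{-4}\max_lv_l$.
Finally, $(1-\epsilon)^2g^{-4}\ge1-6\epsilon$. \qed
\end{proof}

For the next three games, we check accuracy as follows. We give allowed
deviations, depending on $k$, in which the subject either moves to level
$k$ or keeps an action of level at most $k+1$. We then show that whenever
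$\ell\le k+1$,
\begin{equation}\label{eq:test}
\mbox{the gains in score add up to at least }\
\eta\bigl(\one[|j-k|>\Lambda]-\xi/2\bigr).
\end{equation}
This suffices by (\ref{eq:fee}). If $\ell\le k+1$, the change of fee costs
at most $\zeta=\eta\xi/2$. If $\ell\ge k+2$, it saves at least $4-\zeta$,
while the scores lose at most $3$ in total.

All three games contain a {\em duel}, a variant of the integer games of
implementation theory~\cite{Maskin}. The subject wins it if $\ell\ge j+2$,
and otherwise the appraiser wins. If $\ell\le k+1$, the changes in the
number of duels won under the two deviations to $k$ add up to
\begin{equation}\label{eq:duel}
\one[k\ge j+2]+1-1=\one[j\le k-2].
\end{equation}
So the duel rules out low estimates. It remains to rule out high ones.

\subsection{Revenue for many bidders}

Two appraisers can be made to undercut each other.

\begin{lemma}\label{lem:three}
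For every $\xi$, there is a three-player appraisal game with radius $1$
and margin $1/4$ that is accurate for coarse correlated equilibria.
\end{lemma}
\begin{proof}
The players choose $\ell,j,j'\in\{0,\ldots,W\}$. The subject has a duel
with each appraiser, worth $2$ points to its winner. Each appraiser also
starts with one point, which she hands to the other appraiser if her own
number is larger by at least $2$. A score is the number of points divided
by $4$.

Let each player deviate to $k$. The transfer between the appraisers is
zero-sum, so its gains add up to
$\sum_{h=j,j'}(\one[h\ge k+2]-\one[h\le k-2])$. Together with
(\ref{eq:duel}), the total gain is $\one[|j-k|\ge2]+\one[|j'-k|\ge2]$
points. This gives (\ref{eq:test}). \qed
\end{proof}

\subsection{Revenue for two bidders: Coarse correlated equilibria}

With one appraiser, we reward both players for being close on a
logarithmic scale. If $k$ lies between their numbers, one of them can
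halve the distance.

\begin{lemma}\label{lem:cce}
For every $\xi$, there is a two-player appraisal game with radius
$2\lceil4/\xi\rceil$ and margin $1/(4\log_2(W+2))$ that is accurate for
coarse correlated equilibria.
\end{lemma}
\begin{proof}
Let $R=\lceil4/\xi\rceil$, $d=\log_2(W+2)$ and $D(h)=\log_2\max\{h/R,1\}$.
The players choose $\ell,j\in\{0,\ldots,W\}$. Each scores
$\frac14(1-D(j-\ell)/d)\in[0,\frac14]$, and the winner of the duel scores
another $\frac34$.

Let both deviate to $k$, and let $\ell\le k+1$. If $j\le k-2$, the total
gain is at least $\frac34-\frac12\ge\eta$. Otherwise, put $h_1=j-k$,
$h_2=k-\ell$ and $h=h_1+h_2$. By (\ref{eq:duel}), the total gain is
$\eta[2D(h)-D(h_1)-D(h_2)]$. Since $h_1,h_2\ge-1$, the larger of them is
at most $h+1$, and the smaller is at most $h/2$. So the bracket is at
least
$$[D(h)-D(h/2)]-[D(h+1)-D(h)]\ \ge\ \one[h\ge2R]-2/R .$$
If $j-k>2R$, then $h\ge2R$. As $2/R\le\xi/2$, (\ref{eq:test}) follows.
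\qed
\end{proof}

\subsection{Revenue for two bidders: Correlated equilibria}

Here a deviation may keep a part of the action that it replaces, and we
use this to give the players memory. In this subsection $N$ is a list
length, to be chosen below. For increasing lists $I=(i_1,\ldots,i_N)$ and
$J=(j_1,\ldots,j_N)$, and for $i_N<k$ and $k<j_1$ respectively, write
$$I\cdot k=(i_2,\ldots,i_N,k),\qquad k\cdot J=(k,j_1,\ldots,j_{N-1}).$$

\begin{lemma}\label{lem:tower}
Let $N\ge3$, and consider strictly increasing lists of $N$ nonnegative
integers smaller than $\tow(N-2)$. There are functions $F,G$ from pairs of
lists to $[0,1]$ such that, whenever $i_N<k<j_1$,
$$F(I\cdot k,J)-F(I,J)+G(I,k\cdot J)-G(I,J)\ge\frac1{5N^4}.$$
\end{lemma}

The proof is in Appendix~\ref{app:tower}.

\begin{lemma}\label{lem:ce}
For every $\xi$, there is a two-player appraisal game with radius $1$ and
margin $\Omega((\log^*\alpha)^{-4})$ that is accurate for correlated
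equilibria.
\end{lemma}
\begin{proof}
Take the least $N\ge3$ with $W+2N<\tow(N-2)$, so that
$N\le\log^*\alpha+O(1)$. After a shift by $N$, Lemma~\ref{lem:tower}
applies to lists with entries in $[-N,W+N]$. The subject chooses such a
list $I$ with $i_N\ge0$, and her level is $\ell=i_N$. The appraiser
chooses such a list $J$, and her estimate is $j=j_1$. Let $P(h)$ be $4$,
$2$ or $0$ according as $h<0$, $h=0$ or $h>0$. The subject gets
$P(j-\ell)+F(I,J)$ points and the appraiser gets $P(j-\ell)+G(I,J)$
points. The winner of the duel gets $11$ more. A score is the number of
points divided by $16$, and $\eta=1/(80N^4)$.

The subject moves to $I\cdot k$ if $\ell<k$, stays if $\ell\in\{k,k+1\}$,
and otherwise moves to any list of level $k$. The appraiser moves to
$k\cdot J$ if $j>k$, stays if $j\in\{k-1,k\}$, and otherwise moves to any
list with estimate $k$.

Let $\ell\le k+1$. If $j\le k-2$, each player wins the duel after her
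deviation, and the total gain is at least $11-2\cdot5=1$ point. If
$j\ge k-1$, neither deviation changes the result of the duel, and there
are three cases.
\begin{itemize}
\item Nobody moves. Then the gain is $0$ and $|j-k|\le1$.
\item Exactly one player moves. Then the estimate minus the level strictly
decreases, and its new value is $0$ or $-1$. So $P$ rises by at least $2$,
and the mover gains at least $1$ point.
\item Both move, so that $\ell<k<j$. Then neither move lowers $P$, and by
Lemma~\ref{lem:tower} the total gain is at least $1/(5N^4)$ points.
\end{itemize}
In every case (\ref{eq:test}) holds. \qed
\end{proof}

\subsection{Revenue for two bidders: Nash equilibria}

We use a theorem of Benyamini and Sternfeld~\cite{BS}: the closed unit
ball $\mathcal B$ of an infinite-dimensional normed space has a Lipschitz
map $f:\mathcal B\to\mathcal B$ with $\inf_z\|f(z)-z\|>0$. Fix such a map
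for a real Hilbert space, with Lipschitz constant $M\ge1$ and
$\|f(z)-z\|\ge c_0>0$. The two players will play an imitation game in the
manner of McLennan and Tourky~\cite{MT}, whose equilibria correspond to
fixed points of $f$. As there are not even approximate fixed points, the
subject keeps moving to new points until the fee stops her.

\begin{lemma}\label{lem:nash}
For every $\xi$, there is a two-player appraisal game with radius $2$ and
a margin depending only on $\xi$ that is accurate for Nash equilibria.
\end{lemma}
\begin{proof}
Let $\rho=c_0/(3M)$, $\omega=\rho\sqrt\xi/9$ and $\eta=\omega^2$. Choose
finite sets $\{0\}=Z_0\subseteq Z_1\subseteq\cdots\subseteq\mathcal B$
such that every point in the convex hull of $f(Z_i)$ is within $\omega$ of
$Z_{i+1}$. This is possible because these hulls are compact. The subject
chooses $z\in Z_W$, and her level is the least $\ell$ with $z\in Z_\ell$.
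The appraiser chooses $y\in Z_{W+2}$, and her estimate is the least $j$
with $\dist(y,Z_j)\le\rho$. Their scores are $1-\|z-y\|^2/4$ and
$1-\|f(z)-y\|^2/4$, respectively.

Let $z$ and $y$ be independent. The regrets are nonnegative, so it
suffices to show that $\Pr[|j-k|>2]\le\xi$ when both are at most $\eta$.
Put $\bar f=\E f(z)$ and $\bar y=\E y$.

By (\ref{eq:fee}), replacing an action of level at least $k+2$ by $0$
gains at least $3$. So $\Pr[\ell\ge k+2]\le\omega^2/3$, and this
replacement moves $\bar f$ by at most $\omega$. The resulting point lies
in the convex hull of $f(Z_{k+1})$. Hence
$\dist(\bar f,Z_{k+2})\le2\omega$.

By independence, the expected score of the appraiser is
$-\E\|y-\bar f\|^2/4$ plus a term that she does not control. Her deviation
to the point of $Z_{k+2}$ nearest to $\bar f$ shows that
\begin{equation}\label{eq:conc}
\E\|y-\bar f\|^2\le8\omega^2,\qquad\mbox{and so}\qquad
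\|\bar y-\bar f\|\le3\omega .
\end{equation}
Likewise, the expected score of the subject is $-\E\|z-\bar y\|^2/4$ plus
a term that she does not control. Let $a=\dist(\bar f,Z_k)$. Her deviation
to the point of $Z_k$ nearest to $\bar f$ costs at most $\zeta\le\omega^2$
in fees. Therefore
$$\E\|z-\bar y\|^2\le(a+3\omega)^2+8\omega^2\le(a+6\omega)^2 .$$
It follows that
$$c_0\le\|f(\bar y)-\bar y\|\le M\,\E\|\bar y-z\|+\|\bar f-\bar y\|
\le M(a+9\omega),$$
and so $a\ge3\rho-9\omega\ge2\rho$.

If $\|y-\bar f\|\le\rho/2$, we get $\dist(y,Z_k)>\rho$ and
$\dist(y,Z_{k+2})\le\rho$, that is, $j\in\{k+1,k+2\}$. By (\ref{eq:conc})
and Markov's inequality, this fails with probability at most
$32\omega^2/\rho^2\le\xi$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Take $\epsilon=(1-c)/6$. Lemma~\ref{lem:auction}, applied to the games of
Lemmas~\ref{lem:three}, \ref{lem:cce}, \ref{lem:ce} and~\ref{lem:nash},
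gives all the lower bounds on the tolerance. For $n\ge3$, the guarantee in
coarse correlated equilibria covers the other two notions. Conversely, let
$n=2$. Since $c$ is fixed, part (i) of Theorem~\ref{thm:limits} gives
$\log\log\alpha=O(1/\delta)$, and part (ii) gives
$\log^*\alpha=O(1/\delta)$. The tolerance is at most $1$ by definition.
\qed
\end{proof}

\section{Concluding Remarks}

A seller who knows only a bound on the values can earn almost the highest
value from approximately rational bidders. With two bidders whose play may
be correlated, the regret has to tend to zero as the bound grows, although
very slowly. Independent play or a third bidder removes this requirement.

Our bounds for correlated equilibria are not tight: the exponent of
$\log^*\alpha$ lies between $1$ and $4$. Also, the mechanisms of
Lemmas~\ref{lem:ce} and~\ref{lem:nash} are existence results with large
bid sets, and we make no claim about the cost of running them or of
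learning to bid in them. It would be interesting to obtain the same
tolerances with bids as simple as those of Lemmas~\ref{lem:three}
and~\ref{lem:cce}. Finally, part (iii) of Theorem~\ref{thm:limits} relies
on correlation. We do not know whether a two-bidder mechanism that always
allocates can have constant tolerance for Nash equilibria.

\appendix

\section{Proof of Theorem~\ref{thm:limits}(iii)}\label{app:always}

\begin{proof}
We keep the notation of Section~\ref{sec:limits}, with finite bid sets.
Let $W=\lfloor10/\delta\rfloor+1$ and $K=\alpha^{1/(2W)}$. We show that
$K<32/(c\delta^2)$, which gives $c<32\delta^{-2}\alpha^{-\delta/22}$.
Suppose otherwise.

For $k\in[W]$, let state $k$ now have the values $a_k=K^{W+k}$ and
$a'_k=K^{W-k}$, and take $\lambda_k,\mu_k,\phi_k,\psi_k$ from
Lemma~\ref{lem:dual}. Call $(s,t)$ cheap at $k$ if
$p(s,t)/a_k+q(s,t)/a'_k\le c\delta/4$. Since $x_2=1-x$, for a cheap pair
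(\ref{eq:dual}) gives
\begin{multline}\label{eq:zs}
\lambda_k[x(\phi_ks,t)-x(s,t)]+\mu_k[x(s,t)-x(s,\psi_kt)]\\
\ge\frac\delta2+\lambda_k\frac{p(\phi_ks,t)}{a_k}
+\mu_k\frac{q(s,\psi_kt)}{a'_k}.
\end{multline}

Step 2 in the proof of Lemma~\ref{lem:ladder} applies with $a_k$ in place
of $K^k$, so at most $4/\delta$ states have $\mu_k<\delta/4$. Exchanging
the bidders and reversing the order of the states, at most $4/\delta$
states have $\lambda_k<\delta/4$. Discard both kinds. More than $2/\delta$
states remain. Renumber them in order as $1,\ldots,m$.

Define $s_I$ and $t_J$ as before, for all subsets $I<J$ of $[m]$. We claim
that
$$p(s_I,t_J)\le(4/\delta)\,a_{\max I},\qquad
q(s_I,t_J)\le(4/\delta)\,a'_{\min J},$$
where the right side is read as $0$ for an empty set. These bounds make
the pair cheap at every $k$ with $I<\{k\}<J$, because
$8/(\delta K)\le c\delta/4$. They follow by induction on $|I|+|J|$. For
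the first, apply (\ref{eq:zs}) at $k=\max I$ to
$(s_{I\setminus\{k\}},t_J)$, and note that its left side is at most $1$.
For the second, apply it at $k=\min J$ to $(s_I,t_{J\setminus\{k\}})$.

For $0\le k\le m$, let $V_k\in[0,1]$ be the value of the zero-sum game
with payoff $x$ in which the maximizer chooses $s_I$ with $I\subseteq[k]$
and the minimizer chooses $t_J$ with $J\subseteq[m]\setminus[k]$. For
$k\ge1$, let $s$ be an optimal mixture of the maximizer in game $k-1$, and
let $t$ be an optimal mixture of the minimizer in game $k$. The pair
$(s,t)$ is cheap at $k$. Both $s$ and $\phi_ks$ are available in game $k$,
and both $t$ and $\psi_kt$ are available in game $k-1$. Hence
$$V_{k-1}\le x(s,t)\le V_k,\qquad x(\phi_ks,t)\le V_k,\qquad
x(s,\psi_kt)\ge V_{k-1}.$$
Now (\ref{eq:zs}) gives $V_k-V_{k-1}\ge\delta/2$ for every $k\in[m]$. This
contradicts $m>2/\delta$. \qed
\end{proof}

\section{Proof of Lemma~\ref{lem:tower}}\label{app:tower}

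By duality, the lemma says that a random increasing sequence needs a range
of tower size if its distribution is to hide which entry was deleted.
Gravin, Sun and Tang~\cite{GST} prove tower bounds for this phenomenon. We
need an explicit polynomial dependence on the length, and give a separate
proof. It uses the stepping-up map of Erd\H{o}s and Hajnal
(see~\cite{EHR}), with colorings that are monotone in each coordinate. A
{\em window} of a sequence is a block of consecutive entries, and
$\mathbb N$ includes $0$.

\begin{lemma}\label{lem:step}
There are functions $f_t:\mathbb N^t\to\{0,1\}$, $t\ge2$, that are
nonincreasing in the odd coordinates and nondecreasing in the even ones,
with the following property. If $z\in\mathbb N^N$, $N\ge2$, is strictly
monotone and each $f_t$ is constant on the windows of $z$ of length $t$,
then $\max z\ge\tow(N-2)$.
\end{lemma}
\begin{proof}
Write $z\preceq z'$ if $z'_u\le z_u$ for odd $u$ and $z'_u\ge z_u$ for
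even $u$. We want each $f_t$ to be nondecreasing for $\preceq$. For
distinct $a,b\in\mathbb N$, let $\Delta(a,b)\ge0$ be the position of the
most significant bit in which they differ. It has three standard
properties. It does not decrease when the interval between $a$ and $b$ is
enlarged. If $a<b<c$, then $\Delta(a,b)\ne\Delta(b,c)$. Finally,
$2^{\Delta(a,b)}\le\max\{a,b\}$. For a strictly monotone $z$, let
$\partial z=(\Delta(z_1,z_2),\Delta(z_2,z_3),\ldots)$.

Put $f_2(z)=\one[z_1<z_2]$. For $t\ge3$, put
$f_t(z)=1-f_{t-1}(\partial z)$ if $z$ is strictly increasing, and
$f_t(z)=f_{t-1}(\partial z)$ if $z$ is strictly decreasing.

Let $z\preceq z'$ be strictly monotone. Then $z'_2-z'_1\ge z_2-z_1$ and
$z'_3-z'_2\le z_3-z_2$, so they have the same direction. Suppose that both
increase. Passing from $z$ to $z'$ enlarges the interval between entries
$u$ and $u+1$ for odd $u$, and shrinks it for even $u$. Thus
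$\partial z'\preceq\partial z$. If both decrease, the reverse holds. In
both cases $f_t(z)\le f_t(z')$ by induction. We can therefore extend $f_t$
monotonically to $\mathbb N^t$: let $f_t(z)=1$ exactly when $f_t(e)=1$ for
some strictly monotone $e\preceq z$.

We prove the last property by induction on $N$. It is clear for $N=2$. For
$N\ge3$, all windows of $z$ have the same direction, so each $f_t$ is also
constant on the windows of $\partial z$ of length $t$. Adjacent entries of
$\partial z$ differ, and $f_2$ is constant on them. So $\partial z$ is
strictly monotone, and
$\max z\ge2^{\max\partial z}\ge2^{\tow(N-3)}=\tow(N-2)$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:tower}]
Write $(I,k,J)$ as one increasing sequence $s=(s_{-N},\ldots,s_N)$ with
$s_0=k$. Let $s^L$, $s^M$ and $s^R$ be obtained by deleting its first,
middle and last entry. These are the pairs $(I\cdot k,J)$, $(I,J)$ and
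$(I,k\cdot J)$. For a random $s$, the largest expectation of the left side
in the lemma, over all $F$ and $G$, is
$$\theta=\TV(s^L,s^M)+\TV(s^R,s^M),$$
where $\TV$ is the total variation distance between the distributions. By
the minimax theorem, it suffices to show that $\theta\ge1/(5N^4)$ for
every distribution of $s$.

We have $\TV(s^L,s^R)\le\theta$. So shifting a window by one place changes
its distribution by at most $\theta$, and any two windows of $s$ of equal
length are within distance $2N\theta$.

Let $w$ be a window of length $t+1$ at a fixed position, where
$2\le t<N$, and let $w^u$ be $w$ without its $u$-th entry. Within distance
$2N\theta$, we may replace $w$ by the window of the same length whose
$u$-th entry is $s_0$. Deleting that entry gives a window of $s^M$. This
is within $\theta$ of the corresponding window of $s^L$, which is a window
of $s$. Hence, for $1\le u\le t$,
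$$\TV(w^u,w^{u+1})\le2(2N+1)\theta+2N\theta\le10N\theta .$$

The sequences $w^u$ and $w^{u+1}$ differ only in coordinate $u$, where
$w^u$ is larger. By monotonicity, $f_t(w^u)-f_t(w^{u+1})$ is either always
nonnegative or always nonpositive. The probability that it is nonzero thus
equals the absolute value of its expectation, which is at most
$10N\theta$. Summing over $u$,
$$\Pr[f_t(w^1)\ne f_t(w^{t+1})]\le10N^2\theta .$$

The entries of $(s_1,\ldots,s_N)$ are smaller than $\tow(N-2)$. By
Lemma~\ref{lem:step}, some $f_t$ always takes different values on two
adjacent windows of this sequence. So the event in the last display occurs
for at least one of its fewer than $N^2/2$ windows $w$ of length at least
$3$. The union bound gives $1\le5N^4\theta$. \qed
\end{proof}

\end{document}
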